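# Symmetric Translations of Weight Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferraris and Lifschitz showed how to eliminate weight constraints from a logic program. Their basic translation respects the symmetries of the program but can be exponentially long. Their nonnested translation is short for cardinality constraints, but it orders the elements of each constraint and so destroys symmetries. We determine which symmetries a short translation can keep, when the translation has to be a nonnested (normal) program whose answer sets are in a 1–1 correspondence with the original ones. A symmetry here is a permutation of atoms that preserves the set of rules.

For a group $G$ of symmetries, let $\mu(G)$ be the maximum of 1, of $2^d$ over its composition factors $\mathrm{Alt}_d$ ($d\ge5$), and of the orders of its other nonabelian composition factors. Every finite program with nonnegative weights has a translation that keeps $G$ and is polynomial in $\mu(G)$ and in the size of the program. For every permutation group, this bound is optimal up to a polynomial on some single cardinality constraint. The proofs use the classification of finite simple groups. With disjunctive rules, all symmetries can be kept at polynomial cost.

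## 1 Introduction

Weight constraints (Simons et al. 2002) allow a logic program to count. For instance, the answer sets for the one-rule program
$$2\le\{a,b,c\}\tag{1}$$
are the subsets of $\{a,b,c\}$ with at least two elements. Permuting the three atoms does not change this program.

Ferraris and Lifschitz (2005) translate a program $\Omega$ with weight constraints into a program $[\Omega]$ with nested expressions. That translation lists all ways of reaching the bound, so that (1) gives rise to the formula
$$(a,b);(a,c);(b,c);(a,b,c).$$
The result is as symmetric as $\Omega$, but it can be exponentially larger. They also define a nonnested translation $[\Omega]^{nn}$, which uses new atoms to count from left to right. Its answer sets are in a 1–1 correspondence with those of $\Omega$, and for cardinality constraints its size is polynomial. But for (1) it contains the rule
$$q_{2\le\{a,b,c\}}\leftarrow c,\ q_{1\le\{a,b\}}$$
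and no counterpart of this rule for $a$ or $b$.

Is this loss of symmetry necessary? In this paper we answer the question for every group $G$ of permutations of $n$ atoms. Consider nonnested translations that keep both the 1–1 correspondence and the symmetries in $G$. For the hardest constraint $t\le\{a_1,\dots,a_n\}$, the smallest such translation has size
$$\bigl(n\cdot\mu(G)\bigr)^{\Theta(1)},$$
where $\mu(G)$ depends only on the composition factors of $G$. The upper bound extends to all finite programs with nonnegative weights, including recursive programs.

There are three reasons to be interested in this result. First, tools for symmetry breaking detect symmetries in the text of a program (Drescher 2010). The theorem tells us which of them can remain visible after weight constraints are eliminated.

Second, the answer cannot be guessed from the number of symmetries. Solvable groups can always be kept at polynomial cost, although their order can be exponential. The group $\mathrm{GL}_d(2)$ acting on $n=2^d-1$ atoms is much smaller, but it requires size $n^{\Theta(\log n)}$.

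Third, the same formula describes the cost of counting with symmetric Boolean circuits.

The closest earlier work is on such circuits. Anderson and Dawar (2017) showed that majority gates cannot be eliminated at polynomial cost from circuits that respect the full symmetric group. We borrow their use of supports. Particular subgroups have been studied as well, for instance by Pago (2026) for modular circuits, but we know of no characterization that covers all groups. The observation that uniquely determined auxiliary relations inherit the symmetries of the input comes from the theory of implicit definability (Kolaitis 1990). For groups with bounded nonabelian composition factors, our upper bound can be obtained by combining the recursion on orbits and blocks due to Luks (1982) with the bound of Babai et al. (1982) on the orders of primitive groups. In general, bounds on orders are not sufficient. Work on shortening the nonnested translation, such as Bomanson et al. (2014), does not require symmetry.

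Sections 2 and 3 introduce the necessary concepts concerning programs and groups. Translations are described in Section 4 and lower bounds in Section 5. The two long proofs are postponed to Section 6. A bound $x^{O(1)}$ always means "at most $Cx^C$ for an absolute constant $C$."

## 2 Programs

### 2.1 Syntax

All programs are finite and do not contain classical negation. A *rule element* is an atom $a$ or an expression $\mathit{not}\ a$. A *weight constraint* has the form $L\le S\le U$, where $L,U$ are real numbers or $\pm\infty$, and
$$S=\{c_1=w_1,\dots,c_m=w_m\}$$
assigns nonnegative real weights to rule elements. We assume that the elements $c_i$ are distinct, since repetitions can be merged by adding weights. A *program with weight constraints* is a set of rules
$$L_0\le S_0\le U_0\ \leftarrow\ L_1\le S_1\le U_1,\ \dots,\ L_k\le S_k\le U_k.\tag{2}$$
The atoms among the rule elements of $S_0$ are the *positive head elements* of (2). The size $|\Omega|$ of such a program is the total number of its rules, constraints and pairs $c=w$. The magnitudes of the weights are not counted.

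A *disjunctive program* is a set of rules $a_1;\dots;a_l\leftarrow c_1,\dots,c_m$, with atoms $a_i$ and rule elements $c_i$. It is *nonnested* if $l\le1$ in every rule. The empty head is written $\bot$. The size of such a program is the number of rules plus the number of occurrences of atoms.

The order of items in a constraint, a head or a body is disregarded.

### 2.2 Semantics

For sets of atoms $Y\subseteq Z$, the pair $(Y,Z)$ *satisfies* $a$ if $a\in Y$, and it satisfies $\mathit{not}\ a$ if $a\notin Z$.

For a disjunctive program $\Pi$, we write $Y\models\Pi^Z$ if $Y$ contains a head atom of every rule whose body elements are all satisfied by $(Y,Z)$. The set $Z$ is an *answer set* if $Z\models\Pi^Z$ and no proper subset of $Z$ satisfies $\Pi^Z$. When $\Pi$ is nonnested, the subsets of $Z$ that satisfy $\Pi^Z$ are closed under intersection.

For weight constraints, let $S(Y,X)$ be the total weight of the elements of $S$ satisfied by $(Y,X)$. A set $X$ satisfies $L\le S\le U$ if $L\le S(X,X)\le U$. It satisfies a rule if it satisfies the head whenever it satisfies the body. A subset $Y$ of $X$ is *closed* if, for every rule (2) with
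$$L_i\le S_i(Y,X)\quad\text{and}\quad S_i(X,X)\le U_i\qquad(1\le i\le k),$$
$Y$ contains the positive head elements that belong to $X$. Finally, $X$ is an *answer set* for $\Omega$ if it satisfies all rules and has no closed proper subset. This is the usual definition with the reduct written out.

### 2.3 Symmetry

An *automorphism* of a program is a permutation of atoms that maps the set of its rules onto itself. Let $A$ be the set of atoms of $\Omega$, and let $G$ be a group of automorphisms of $\Omega$. A program $\Pi$, possibly with new atoms, is

- a *faithful translation* of $\Omega$ if $Z\mapsto Z\cap A$ is a 1–1 correspondence between the answer sets for $\Pi$ and the answer sets for $\Omega$;
- *$G$-symmetric* if every element of $G$ extends to an automorphism of $\Pi$.

The extensions are not required to be unique or to respect composition.

## 3 Two Parameters of a Group

Standard facts about groups that are used without a reference can be found in Dixon and Mortimer (1996) and Aschbacher (2000).

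### 3.1 Composition Factors

For a nonabelian finite simple group $T$, let
$$c(T)=\begin{cases}2^d&\text{if $T$ is isomorphic to the alternating group }\mathrm{Alt}_d,\\ |T|&\text{otherwise.}\end{cases}$$
By $\mu(G)$ we denote the largest value of $c(T)$ over the nonabelian composition factors $T$ of $G$. If $G$ is solvable then $\mu(G)=1$.

A *section* of $G$ is a quotient of a subgroup of $G$. To see how $\mu$ behaves on sections, we need the following result.

**Fact 1** (Praeger and Saxl 1980). *A primitive group of degree $e$ that does not contain $\mathrm{Alt}_e$ has order at most $4^e$.*

**Proposition 1.** *Let $G$ be a group of permutations of a finite set $A$.*

*(a) If a nonabelian simple group $T$ is a section of $G$, then there are subgroups $N\trianglelefteq G_1\le G$ such that $G_1/N\cong T$ and this quotient acts nontrivially on the set of $N$-orbits in $A$.*

*(b) For every section $P$ of $G$, $\mu(P)\le\mu(G)^2$.*

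*Proof.* (a) Take a smallest subgroup $G_1$ with a quotient $G_1/N\cong T$, and a point $a$ moved by $G_1$. If $G_1$ preserved the orbit $Na$, then $G_1$ would be the product of $N$ and the stabilizer of $a$ in $G_1$. That stabilizer would be a smaller subgroup with the quotient $T$.

(b) A nonabelian composition factor $T$ of $P$ is a section of some composition factor $T'$ of $G$. If $T'$ is not alternating then $c(T)\le|T|\le c(T')$. Let $T'=\mathrm{Alt}_d$. If $T$ is alternating then $c(T)\le2^d$. Otherwise, by (a), $T$ acts nontrivially on at most $d$ points. Its nontrivial action of least degree is primitive, so that $|T|\le4^d$ by Fact 1. ∎

### 3.2 Width

A *tree on $A$* is a binary tree whose nodes are nonempty subsets of $A$. Its root is $A$, its leaves are singletons, and every other node is the disjoint union of its two children. The *width* of a permutation group $G$ on $A$ is the least $b$ such that, in some tree on $A$, every node has at most $b$ images under $G$.

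A tree is a plan for counting, and the width tells us how many copies of each step are needed to make the plan symmetric. For instance, the group of rotations of $n$ points has width at most $n$, because arcs can be used as nodes.

**Theorem 1.** *The width of a permutation group $G$ of degree $n$ is $(n\,\mu(G))^{O(1)}$.*

## 4 Translations

### 4.1 The Common Part

As in Ferraris and Lifschitz (2005), we introduce new atoms $q_{\mathit{not}\,a}$, $q_{L\le S}$ and $q_{U<S}$. We call them *abbreviations*. For $Y\subseteq X\subseteq A$, they are *true at $(Y,X)$* if, respectively, $a\notin X$, $L\le S(Y,X)$ and $U<S(Y,X)$.

For each rule (2), let *Body* be the list of the elements $q_{L_i\le S_i}$ and $\mathit{not}\ q_{U_i<S_i}$ for $1\le i\le k$. The program $\Pi_0$ consists of the rules
$$\begin{array}{l}a\leftarrow \mathit{not}\ q_{\mathit{not}\,a},\ \mathit{Body}\qquad(a\text{ a positive head element}),\\ \bot\leftarrow \mathit{not}\ q_{L_0\le S_0},\ \mathit{Body},\\ \bot\leftarrow q_{U_0<S_0},\ \mathit{Body}.\end{array}\tag{3}$$

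A disjunctive program $\Delta$ with no atoms from $A$ in its heads *defines the abbreviations* if the following conditions hold for every $X\subseteq A$.

(i) There is exactly one set $Z$ such that $Z\cap A=X$, $Z\models\Delta^Z$, and no $Y$ with $X\subseteq Y\subsetneq Z$ satisfies $\Delta^Z$. We denote it by $X^+$.

(ii) For $Y\subseteq X$, call $Y'\subseteq X^+$ an *extension* of $Y$ if $Y'\cap A=Y$ and $Y'\models\Delta^{X^+}$. Every extension of $Y$ contains all abbreviations true at $(Y,X)$, and some extension contains no other abbreviations.

**Proposition 2.** *If $\Delta$ defines the abbreviations then $\Pi_0\cup\Delta$ is a faithful translation of $\Omega$.*

*Proof.* Let $Z$ be an answer set for $\Pi_0\cup\Delta$. Removing new atoms from $Z$ cannot violate $\Pi_0^Z$, so that $Z=(Z\cap A)^+$. It remains to show that $X^+$ is an answer set iff $X$ is an answer set for $\Omega$.

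By (i), the only extension of $X$ is $X^+$. By (ii), the abbreviations in $X^+$ are therefore those true at $(X,X)$. Hence $X^+$ satisfies the first line of (3), and it satisfies the other two lines iff $X$ satisfies (2).

Assume that $X$ satisfies $\Omega$. A proper subset of $X^+$ satisfies $(\Pi_0\cup\Delta)^{X^+}$ iff it is an extension of some $Y\subsetneq X$ and satisfies the rules
$$a\leftarrow q_{L_1\le S_1},\dots,q_{L_k\le S_k}.$$
Here (2) ranges over the rules with $S_i(X,X)\le U_i$ for all $i\geq1$, and $a$ over their positive head elements in $X$. By (ii), $Y$ has such an extension iff $Y$ is closed. ∎

### 4.2 Nonnested Translation

Large weights are handled by the following result.

**Fact 2** (Beimel and Weinreb 2006). *Every threshold function of $m$ variables with nonnegative weights has a monotone circuit of size $m^{O(1)}$.*

Since there are only finitely many sums of weights, this covers real weights and strict inequalities.

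**Theorem 2.** *For any program $\Omega$ with weight constraints and any group $G$ of its automorphisms, $\Omega$ has a faithful $G$-symmetric nonnested translation of size $(|\Omega|\,\mu(G))^{O(1)}$.*

*Proof.* For an expression $S$ in $\Omega$ and a weight $w$ in $S$, let $S_w$ be the set of elements that have weight $w$ in $S$. We call these sets *weight classes*. They are permuted by $G$.

In every orbit of weight classes choose a representative $B$, and a tree on $B$ that attains the width of the group induced on $B$ by its stabilizer. By Theorem 1 and Proposition 1(b), all these widths are bounded by a number $b=(|\Omega|\mu(G))^{O(1)}$. Let $\mathcal F$ be the set of all $G$-images of the nodes of the chosen trees. Then $|\mathcal F|\le2|\Omega|b$. The set $\mathcal F$ is $G$-invariant and contains all weight classes. Each of its members is a singleton or the disjoint union of two other members.

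For $B\in\mathcal F$ and $0\le j\le|B|$, introduce an atom $p_{j\le B}$. Include in $\Delta$ the rules
$$\begin{array}{ll}p_{0\le B}&(B\in\mathcal F),\\ p_{1\le\{c\}}\leftarrow c&(\{c\}\in\mathcal F),\\ p_{i+j\le B\cup B'}\leftarrow p_{i\le B},\ p_{j\le B'}\quad&(B,B',B\cup B'\in\mathcal F,\ B\cap B'=\emptyset).\end{array}\tag{4}$$
For a single tree, this is the counting method of Bailleux and Boufkhad (2003).

For each abbreviation $q_{L\le S}$ or $q_{U<S}$, take the circuit given by Fact 2. We choose it as a function of the bound, the inequality sign and the multiset of weights only. Identify its $j$-th input of weight $w$ with $p_{j\le S_w}$ and its output gate with the abbreviation. Represent the other gates by new atoms, indexed by the abbreviation and the gate. Include in $\Delta$ one rule for each conjunction gate and one rule for each input of each disjunction gate. Finally, include the rules $q_{\mathit{not}\,a}\leftarrow\mathit{not}\ a$.

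The rules of $\Delta$ are not recursive, and they apply $\mathit{not}$ to atoms from $A$ only. Evaluate them bottom-up, starting from $(Y,X)$. By induction on $|B|$, the atom $p_{j\le B}$ is derived iff $(Y,X)$ satisfies at least $j$ elements of $B$. Each circuit thus receives inputs of total weight $S(Y,X)$, and the abbreviations derived are those true at $(Y,X)$. The result for $Y=X$ is the set $X^+$ required in (i). The result for any $Y\subseteq X$ is the least extension of $Y$, which gives (ii). By Proposition 2, $\Pi_0\cup\Delta$ is faithful.

Its size is polynomial in $|\mathcal F|$ and $|\Omega|$. An element of $G$ extends to an automorphism by acting on the subscripts of the new atoms. ∎

### 4.3 Disjunctive Translation

With disjunction, the dependence on $\mu(G)$ disappears. The idea is to count using the pigeonhole principle and the saturation technique of Eiter and Gottlob (1995).

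**Proposition 3.** *Every program $\Omega$ with weight constraints has a faithful disjunctive translation of size $|\Omega|^{O(1)}$ that is symmetric under all automorphisms of $\Omega$.*

*Proof.* For a set $B$ of rule elements and $j\ge1$, let $P(z,B,j)$ be the program
$$\begin{array}{l}\bar z\leftarrow\mathit{not}\ z,\\ z;y_{c,1};\dots;y_{c,j-1}\leftarrow c,\ \mathit{not}\ \bar z,\\ z\leftarrow y_{c,h},\ y_{c',h},\\ y_{c,h}\leftarrow z.\end{array}$$
Here $c$ and $c'$ range over $B$, with $c\ne c'$ in the third line, and $1\le h<j$. The atoms $\bar z$ and $y_{c,h}$ are private to this program.

In the previous construction, replace (4) by the following programs, for each weight class $B$ and $1\le j\le|B|$:
$$P(p_{j\le B},B,j),\qquad P(p'_{j\le B},\overline B,|B|-j+1),\qquad \bot\leftarrow\mathit{not}\ p_{j\le B},\ \mathit{not}\ p'_{j\le B}.$$
The set $\overline B$ is obtained from $B$ by exchanging each $a$ with $\mathit{not}\ a$. The claims about size and symmetry are clear.

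Let $Z$ be as in (i), and consider one program $P(z,B,j)$. If $z\notin Z$ then, by minimality, $\bar z$ is the only private atom in $Z$. If $z\in Z$ then $Z$ contains all $y_{c,h}$ and, by minimality, does not contain $\bar z$.

In the second case, take $Y\subseteq X$. If $(Y,X)$ satisfies $j$ elements of $B$, then the pigeonhole principle forces $z$, and hence all $y_{c,h}$, into every subset of $Z$ that contains $Y$ and satisfies $P(z,B,j)^Z$. Otherwise these rules can be satisfied without $z$, by giving distinct values of $h$ to the satisfied elements.

Thus minimality allows $z\in Z$ exactly when $(X,X)$ satisfies at least $j$ elements of $B$. This condition holds for exactly one program of each pair, and the rule with the head $\bot$ puts its atom $z$ into $Z$. The remaining atoms are determined bottom-up, and (i) follows.

For (ii), apply the same observation to the first program of each pair. To construct the required extension, leave the atoms of the second program as they are in $X^+$. Proposition 2 completes the proof. ∎

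Polynomial size can also be achieved by giving up the 1–1 correspondence. A nonnested program can choose a numbering of every weight class and count in the chosen order. Each original answer set then appears once for every choice of numberings.

## 5 Lower Bounds

For a set $A$ of $n$ atoms and $1\le t\le n$, by $t\le A$ we denote the one-rule program $t\le\{a=1: a\in A\}$. Its answer sets are the subsets of $A$ with at least $t$ elements.

**Theorem 3.** *There is a constant $\varepsilon>0$ such that the following holds for every permutation group $G$ on a set $A$ of $n\geq1$ atoms.*

*(a) For some $t$, every faithful $G$-symmetric nonnested translation of $t\le A$ has size at least $(n\,\mu(G))^\varepsilon$.*

*(b) If $G$ contains all even permutations of $A$ then, for every $t$, every such translation has size at least $\binom nt/(2n^2)$.*

By Theorems 2 and 3, a family of permutation groups admits translations of polynomial size for all $t$ iff its alternating composition factors have degree $O(\log n)$ and its other nonabelian composition factors have order $n^{O(1)}$. Here are some examples.

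| Group $G$ | Least size, for the hardest $t$ |
|---|---|
| any solvable group | $n^{\Theta(1)}$ |
| symmetries of the $d$-cube, on its $n=2^d$ vertices | $n^{\Theta(1)}$ |
| $\mathrm{GL}_d(2)$, on the $n=2^d-1$ nonzero vectors | $n^{\Theta(\log n)}$ |
| symmetries of a complete graph, on its $n$ edges | $2^{\Theta(\sqrt n)}$ |
| all permutations of $A$ | $2^{n\pm O(\log n)}$ |

Part (b) shows that under full symmetry nothing is much better than enumeration. Indeed, we can generate all subsets of $A$ and add the rule $\bot\leftarrow\mathit{not}\ a_1,\dots,\mathit{not}\ a_{n-t+1}$ for every set of $n-t+1$ atoms. This translation has size $O(n^2\binom nt)$.

The results also apply to circuits with AND, OR and NOT gates of unbounded fan-in. Such a circuit is $G$-symmetric if every element of $G$ extends to an automorphism that fixes the output. Given a circuit testing $|X|\ge t$, write the rules $a\leftarrow\mathit{not}\ a'$ and $a'\leftarrow\mathit{not}\ a$ for the inputs, rules defining the gates, and a rule requiring the output to be true. This is a faithful $G$-symmetric translation of linear size. Conversely, rules (4) describe a monotone circuit. Consequently, for $n\ge2$ and the hardest $t$, the least size of a $G$-symmetric circuit is $(n\mu(G))^{\Theta(1)}$ as well.

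## 6 Proofs of Theorems

We use the classification of finite simple groups through Facts 3 and 4.

**Fact 3.** *(a) Every finite simple group $T$ is generated by two elements, so that $|\mathrm{Aut}\,T|\le|T|^2$* (Aschbacher and Guralnick 1984).

*(b) With finitely many exceptions, a nonabelian finite simple group is alternating or is of Lie type, of some untwisted rank $\ell$ over a field $\mathbb F_q$, with the following properties. Its order is $q^{O(\ell^2)}$. It has no nontrivial action on fewer than $q/2$ points. If $\ell>8$ then it has the section $\mathrm{PSL}_w(q)$ whenever $3\le w\le\ell/2$* (Landazuri and Seitz 1974; Kleidman and Liebeck 1990).

In the last case the group is classical, and the section is found in the stabilizer of a totally singular subspace.

The *natural module* of $\mathrm{Alt}_m$ over a field is the span of the vectors $e_i-e_j$ in the permutation module, modulo the constant vectors in this span. The next fact is a consequence of Theorem 1 of Lee and Liebeck (2018), which gives a base of size at most 6.

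**Fact 4.** *Let $U$ be a finite vector space, and let $L\le\mathrm{GL}(U)$ be quasisimple and absolutely irreducible, with $L/Z(L)\cong\mathrm{Alt}_m$ and $m\ge9$. Then $|L|\le|U|^6$, unless $L\cong\mathrm{Alt}_m$ and $U$ is its natural module.*

### 6.1 Proof of Theorem 1

A *flag* is a maximal chain of subspaces. The structural analysis in the next proof is of a standard kind; compare Liebeck and Shalev (2014).

**Lemma 1.** *Let $V$ be a vector space with $n$ elements over a prime field, and let $H\le\mathrm{GL}(V)$ be irreducible. Then $V$ has a flag in which every subspace has $(n\mu(H))^{O(1)}$ images under $H$.*

*Proof.* *Case 1:* $H$ is primitive as a linear group, that is, it does not permute the summands of a nontrivial direct decomposition of $V$.

Let $F$ be a maximal subfield of $\mathrm{End}(V)$ normalized by $H$, and let $d=\dim_FV$. We can assume that $F^\times\le H$, because adjoining $F^\times$ does not change $\mu(H)$. The centralizer $H_0$ of $F$ in $H$ has index at most $\log_2n$.

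Let $J\le H_0$ be normal in $H$. By Clifford's theorem and primitivity, $V$ is a direct sum of isomorphic irreducible modules for $JF^\times$. Hence the $F$-span of $J$ is a simple algebra. Its center is a field normalized by $H$, and so equals $F$. Thus the span of $J$ is a full matrix algebra over $F$. In particular, if $J$ is abelian then $J\le F^\times$.

Let $R$ be the Fitting subgroup of $H_0$. Its center is $F^\times$. Its nilpotency class is at most 2, because otherwise the second-to-last nontrivial term of its lower central series would be abelian and not central. Therefore commutators in $R$ are scalars. Elements from different cosets of $F^\times$ are then eigenvectors, with different characters, for the action of $R$ on $\mathrm{End}_F(V)$ by conjugation. They are linearly independent, so that $e=|R:F^\times|\le d^2$.

All $H_0$-conjugates of an element of $R$ have the same scalar $e$-th power. So at most $e$ of them lie in one coset, and there are at most $d^4$ in all. The group $R$ is generated by $F^\times$ and at most $2\log_2d$ further elements. Hence its centralizer in $H_0$ has index at most $d^{8\log_2d}=O(2^d)=O(n)$.

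Let $L_1,\dots,L_k$ be the components of $H_0$, that is, its subnormal quasisimple subgroups. They commute with each other. The generalized Fitting subgroup $RL_1\cdots L_k$ contains its centralizer in $H_0$, so that this centralizer is $F^\times$. If $k=0$ then $|H|=n^{O(1)}$, and any flag will do.

Assume that $k\ge1$. The span of $L_i$ is semisimple by Clifford's theorem. Its center lies in the center $F$ of the span of $L_1\cdots L_k$. So it is the algebra of $d_i\times d_i$ matrices over $F$, for some $d_i\ge2$. These algebras commute, and consequently $d_1\cdots d_k\le d$. Number the components so that $d_1$ is the largest. Then $k\le\log_2d$ and
$$\sum_{i\ge2}d_i^2\le d_1\sum_{i\ge2}d_i\le d_1\cdots d_k\le d.$$

The group $H_0$ permutes the components, and the normalizer of $L_i$ in $H_0$ acts on the span of $L_i$ through $\mathrm{PGL}_{d_i}(F)$. Hence the centralizer of $L_2\cdots L_k$ in $H_0$ has index at most $k!\,|F|^d=n^{O(1)}$. The centralizer of $RL_2\cdots L_k$ in $H_0$ acts on $L_1$ with kernel $F^\times$. For $T=L_1/Z(L_1)$, the group $\mathrm{Aut}\,L_1$ embeds in $\mathrm{Aut}\,T$, and we obtain
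$$|H|\le n^{O(1)}\,|\mathrm{Aut}\,T|.\tag{5}$$

If $T$ is not alternating then $|T|\le\mu(H)$. By (5) and Facts 3(a) and 4, we therefore have $|H|=(n\mu(H))^{O(1)}$, and any flag will do, with one exception. In the exceptional case $L_1=\mathrm{Alt}_m$, $m\ge9$, and $V$ is a direct sum of copies of its natural module over $F$. Then $|\mathrm{Aut}\,T|=2|T|$, and (5) gives $|H:L_1|=n^{O(1)}$.

Let $V_i$ be the $F$-span of the vectors $e_a-e_b$ with $a,b\le i$, taken in all copies. Then $0=V_1\subseteq\dots\subseteq V_m=V$. The group
$$\mathrm{Alt}\{1,\dots,i\}\times\mathrm{Alt}\{i+2,\dots,m\}$$
acts trivially on $V_{i+1}/V_i$, so that it preserves every subspace between $V_i$ and $V_{i+1}$, over the prime field. Its index in $L_1$ is at most $m2^m\le\mu(H)^2$. Any flag refining the chain $V_i$ has the required property.

*Case 2:* $H$ is not primitive. Choose a decomposition $V=W_1\oplus\dots\oplus W_k$ permuted by $H$, with $k$ as large as possible. Then $H$ is transitive on the summands, and the stabilizer of $W_1$ induces an irreducible primitive group on $W_1$. By Case 1 and Proposition 1(b), $W_1$ has a flag whose members have at most $b=(n\mu(H))^{O(1)}$ images under this stabilizer.

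Choose $h_j\in H$ with $h_jW_1=W_j$. The subspaces $W_1\oplus\dots\oplus W_{j-1}\oplus h_jW$, for $W$ in that flag, form a flag of $V$. An image of such a subspace is determined by a set of summands, one more summand, and one of at most $b$ subspaces of it. So there are at most $2^kkb\le n^2b$ images. ∎

**Lemma 2.** *Theorem 1 holds for primitive permutation groups.*

*Proof.* Let $N$ be a minimal normal subgroup of $G$. It is transitive. Consider a chain of subgroups $1=K_0<\dots<K_r=N$. For each $i$, list the cosets $K_it$ of $K_i$ in $K_{i+1}$. We call the union of a nonempty initial part of such a list a *segment*.

For a point $x$, the set $K_itx$ is a $K_i$-orbit. As $P$ runs through the segments of the $i$-th list, $Px$ grows by at most one $K_i$-orbit at a time, until it becomes $K_{i+1}x$. Assemble all orbits in this way. We obtain a tree whose internal nodes have the form $Px$. Since $g(Px)=(gPg^{-1})(gx)$, it is sufficient to choose the chain so that every segment has $(n\mu(G))^{O(1)}$ conjugates under $G$.

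*Case 1:* $N$ is abelian. Then $N$ is a vector space with $n$ elements over a prime field, and $G$ acts on it irreducibly by conjugation. Use the flag from Lemma 1. List the cosets as $K_i,\ K_i+v,\ K_i+2v,\dots$ for some $v\in K_{i+1}\setminus K_i$. A conjugate of a segment is determined by the images of $K_i$ and $v$.

*Case 2:* $N=T_1\times\dots\times T_k$, where the factors are isomorphic to a nonabelian simple group $T$ and are permuted by $G$.

We first check that $2^k\le n^2$. Take a minimal set $I$ of factors whose product is transitive, and multiply them in one at a time. Each partial product is normal in $N$, so that its orbits have equal sizes. By minimality each step increases this size, and hence at least doubles it. Thus $2^{|I|}\le n$. The product of the other factors centralizes a transitive group, and so has order at most $n$. Thus $2^{k-|I|}\le n$.

Use the chain of the subgroups $T_1\cdots T_j$. If $T=\mathrm{Alt}_d$ with $d\ge7$, refine each step by the subgroups $\mathrm{Alt}\{1,\dots,i\}$ of $T_j$. Every segment has the form $T_1\cdots T_{j-1}P'$ with $P'\subseteq T_j$. It has at most $2^kkb$ conjugates, where $b$ is the number of images of $P'$ under $\mathrm{Aut}\,T_j$.

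If the chain was not refined then $b\le|T|^2=O(\mu(G)^2)$. Otherwise $\mathrm{Aut}\,T_j$ is the symmetric group. An image of $P'$ is then a union of cosets of $\mathrm{Alt}(D)$ in $\mathrm{Alt}(D\cup\{y\})$, for some set $D$ and point $y$. There are at most $d$ such cosets, so that $b\le2^d\cdot d\cdot2^d\le\mu(G)^3$. ∎

*Proof of Theorem 1.* By Lemma 2 and Proposition 1(b), there is a number $b=(n\mu(G))^{O(1)}$, $b\geq 1$, that bounds the width of every primitive action of degree at most $n$ of a section of $G$. We show by induction on $m\le n$ that every action of degree $m$ of a section of $G$ has width at most $mb$. The case $m=1$ is trivial.

If the action is intransitive, join the trees on its orbits. The new nodes are invariant.

If it is transitive, choose a system of $k\ge2$ blocks, possibly singletons, on which it acts primitively. Take a tree on the set of blocks whose nodes have at most $b$ images. Below each block, attach the tree given by the induction hypothesis for the stabilizer of that block. A node of an attached tree has at most $k\cdot(m/k)b$ images. ∎

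### 6.2 Transferring Answer Sets

The plan for the lower bound is to find two subgroups that a small program cannot distinguish, although their orbits have different sizes.

Let $H,K$ be subgroups of a finite group $\Gamma$. We call $(H,K)$ an *$s$-pair* if some subgroups of $\Gamma$ can be designated as *clean* so that the conditions below hold in every action of $\Gamma$ whose orbits have fewer than $s$ elements. A point is called clean if its stabilizer is clean.

- (C1) If $o$ is clean, and its stabilizer is contained in that of $o'$, then $o'$ is clean.
- (C2) Every $H$-orbit and every $K$-orbit contains a clean point.
- (C3) Two clean points are in the same $H$-orbit iff they are in the same $K$-orbit.
- (C4) Every $\Gamma$-orbit with more than one point contains a clean point $o$ with $|Ko|<|Ho|$.

**Lemma 3.** *Let $G$ be a permutation group on a set $A$ of $n$ atoms, and let $N\trianglelefteq G_1\le G$. Let $\Gamma$ map homomorphically onto $G_1/N$, so that it acts on the $N$-orbits in $A$. Let $(H,K)$ be an $s$-pair in $\Gamma$ with $s>n$, and let $o$ be a clean $N$-orbit with $|Ko|<|Ho|$. Then, for $t=|o|\cdot|Ho|$, every faithful $G$-symmetric nonnested translation of $t\le A$ has size at least $s$.*

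*Proof.* Assume that $\Pi$ is such a translation of size less than $s$. Let $\hat G$ be the group of the automorphisms of $\Pi$ that extend elements of $G_1$. It maps onto $G_1/N$; let $\hat N$ be the kernel.

An occurrence of an atom in $\Pi$ is a triple consisting of a rule, an atom and a *place*: head, positive body or negative body. By an *object* we mean an $\hat N$-orbit of atoms, of rules or of occurrences. The group $\Gamma$ acts on objects, with orbits of size less than $s$. The objects contained in $A$ are the $N$-orbits. We identify a set of objects with its union.

Every occurrence object determines a place, a rule object and an atom object. These maps commute with $\Gamma$. By (C1), the rule object and the atom object of a clean occurrence object are clean.

For an $H$-invariant set $W$ of objects, let $W^*$ be the $K$-invariant set with the same clean members. By (C2) and (C3), this defines an isomorphism between the Boolean algebras of $H$-invariant and $K$-invariant sets. It fixes the $\Gamma$-invariant sets.

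For a place $\pi$ and a set $W$ of atom objects, let $R_\pi(W)$ be the set of rules that have an atom from $W$ at place $\pi$. We claim that, for $H$-invariant $W$,
$$R_\pi(W)^*=R_\pi(W^*).\tag{6}$$
Let $r$ be a clean object in $R_\pi(W)$, witnessed by an occurrence object $u$. By (C2), $hu$ is clean for some $h\in H$. The atom object of $hu$ is clean and belongs to $W$, and hence to $W^*$. Therefore $hr\in R_\pi(W^*)$. Both $r$ and $hr$ are clean, so that they are in one $K$-orbit by (C3). Thus $r\in R_\pi(W^*)$. The converse is proved by exchanging $H$ and $K$. So the two sides of (6) have the same clean members, and they are equal.

Let $Y\subseteq Z$ be $H$-invariant sets of atom objects, and let $\overline Y$ be the set of atoms outside $Y$. The condition $Y\models\Pi^Z$ says that every rule belongs to
$$R_{\rm head}(Y)\cup R_{\rm pos}(\overline Y)\cup R_{\rm neg}(Z).$$
By (6), it follows that
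$$Y\models\Pi^Z\quad\text{iff}\quad Y^*\models\Pi^{Z^*}.\tag{7}$$

Now let $X$ be the union of the orbit $Ho$. It has $t$ elements, so that $\Pi$ has exactly one answer set $Z$ with $Z\cap A=X$. Every element of $\hat G$ that preserves $X$ must preserve $Z$. Hence $Z$ is an $H$-invariant set of objects, and $Z^*\models\Pi^{Z^*}$ by (7).

Since $\Pi$ is nonnested, there is a least subset of $Z^*$ that satisfies $\Pi^{Z^*}$. It is preserved by every automorphism of $\Pi$ that preserves $Z^*$. So it is a $K$-invariant set of objects, and equals $Y^*$ for some $H$-invariant $Y\subseteq Z$. By (7), $Y\models\Pi^Z$, and therefore $Y=Z$. This shows that $Z^*$ is an answer set.

But $Z^*\cap A=X^*$ is the union of $Ko$, which has fewer than $t$ elements. This contradicts faithfulness. ∎

### 6.3 Alternating Groups

The following fact is a special case of Theorem 5.2A of Dixon and Mortimer (1996).

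**Fact 5.** *Let $d\ge10$ and $1\le r\le d/2$. If a subgroup of $\mathrm{Alt}_d$ has index less than $\frac12\binom dr$, then it lies between the pointwise and the setwise stabilizer of a set of fewer than $r$ points.*

**Lemma 4.** *Let $d\ge10$, and let $\{1,\dots,d\}$ be partitioned into $C_1$, $\{x\}$, $C_2$ with $|C_1|,|C_2|\ge r+1\ge3$. Then*
$$H=\mathrm{Alt}(C_1\cup\{x\})\times\mathrm{Alt}(C_2),\qquad K=\mathrm{Alt}(C_1)\times\mathrm{Alt}(C_2\cup\{x\})$$
*form a $\frac12\binom dr$-pair in $\mathrm{Alt}_d$.*

*Proof.* For a point $o$, let $D(o)$ be the set given by Fact 5 for its stabilizer. It is the complement of the only orbit of that stabilizer with more than $d/2$ elements. Thus $D(go)=gD(o)$, and enlarging the stabilizer can only shrink $D(o)$. Call $o$ clean if $x\notin D(o)$. Condition (C1) follows.

We check (C2) and (C3) starting from $H$; the argument for $K$ is the same. Some element of $C_1\cup\{x\}$ is outside $D(o)$, and $H$ can move it to $x$. This proves (C2).

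Assume that $o$ and $ho$ are clean, with $h\in H$. Then $h$ maps $D(o)\cap C_i$ into $C_i$ for $i=1,2$. Since $|C_i|\ge|D(o)|+2$, some element of $\mathrm{Alt}(C_1)\times\mathrm{Alt}(C_2)$ agrees with $h$ on $D(o)$. It belongs to $K$ and maps $o$ to $ho$. This proves (C3).

For (C4), choose $o$ in the given orbit so that $D(o)\subseteq C_1$. It is clean and is fixed by the second factors of both $K$ and $H$. Hence $Ko\subseteq Ho$. If these sets were equal then they would be the whole orbit, because $H$ and $K$ generate $\mathrm{Alt}_d$. The second factor of $H$ fixes $Ho$ pointwise, since it fixes $o$ and commutes with the first factor. Its normal closure is $\mathrm{Alt}_d$, so that the orbit would be a single point. ∎

### 6.4 Linear Groups

We need a counterpart of Fact 5 for $\mathrm{SL}(V)$. The first lemma is in the spirit of Flanders (1962), but it assumes closure under addition only.

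**Lemma 5.** *Let $\mathcal C$ be an additive group of linear maps $W\to W'$ between finite-dimensional spaces, each of rank at most $r$. There are subspaces $P\subseteq W$ and $Q\subseteq(W')^*$ of codimension at most $2r$ such that $f(Cv)=0$ for all $C\in\mathcal C$, $v\in P$, $f\in Q$.*

*Proof.* We use induction on the largest rank $\rho$ in $\mathcal C$. The case $\rho=0$ is trivial. Choose bases in which some $C_0\in\mathcal C$ has the matrix $\left(\begin{smallmatrix}I_\rho&0\\0&0\end{smallmatrix}\right)$.

Let the lower right block of $C\in\mathcal C$ have rank $\delta$. Keep the first $\rho$ rows and columns of $C$, together with those of an invertible $\delta\times\delta$ submatrix of that block. Let $M$ be the Schur complement of this submatrix. Then
$$2\rho\ge\operatorname{rank}C+\operatorname{rank}(C+C_0)\ge2\delta+\operatorname{rank}M+\operatorname{rank}(M+I_\rho)\ge2\delta+\rho.$$
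So the lower right blocks form an additive group of matrices of rank at most $\rho/2$. The induction hypothesis for this group gives codimension at most $\rho+\rho$. ∎

When a direct decomposition of $V$ is given, we view the special linear group of a summand as acting trivially on the other summands.

**Lemma 6.** *Let $V=\mathbb F_q^{3m}$, and let $J\le\mathrm{SL}(V)$ have index less than $s=q^{m^2/400}$. Then $J$ contains $\mathrm{SL}(M)$ for a decomposition $V=M\oplus M'$ with $\dim M'\le m/8$.*

*Proof.* Write $V=V_1\oplus V_2\oplus V_3$ with summands of dimension $m$. Maps defined on one summand are extended by zero. For $i\ne j$, let
$$\mathcal A_{ij}=\{X\in\mathrm{Hom}(V_j,V_i):1+X\in J\}.$$
This is an additive subgroup of index less than $s$. Pair $\mathrm{Hom}(V_j,V_i)$ with $\mathrm{Hom}(V_i,V_j)$ by $\mathrm{Tr}(\operatorname{tr}XC)$, where $\mathrm{Tr}$ is the trace to the prime field. The pairing is nondegenerate, so that $|\mathcal A_{ij}^\perp|<s$ and $\mathcal A_{ij}^{\perp\perp}=\mathcal A_{ij}$.

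Let $l$ be the third index. For $X\in\mathcal A_{il}$ and $Y\in\mathcal A_{lj}$,
$$(1+X)(1+Y)(1-X)(1-Y)=1+XY,$$
and hence $XY\in\mathcal A_{ij}$. For $C\in\mathcal A_{ij}^\perp$ it follows that $\mathcal A_{lj}C\subseteq\mathcal A_{il}^\perp$. The set $\mathrm{Hom}(V_j,V_l)\,C$ has $q^{m\operatorname{rank}C}$ elements, and $\mathcal A_{lj}C$ has index less than $s$ in it. Therefore $q^{m\operatorname{rank}C}<s^2$, so that $\operatorname{rank}C\le r$ for $r=m/200$.

Apply Lemma 5 to $\mathcal A_{ij}^\perp$. We obtain subspaces $P_{ij}\subseteq V_i$ and $Q_{ij}\subseteq V_j^*$ of codimension at most $2r$. For $v\in P_{ij}$ and $f\in Q_{ij}$, the map $X:x\mapsto f(x)v$ satisfies $\operatorname{tr}XC=f(Cv)=0$ for all $C\in\mathcal A_{ij}^\perp$. So it belongs to $\mathcal A_{ij}$.

The subspaces $\bigcap_{j\ne i}P_{ij}$ of $V_i$ and $\bigcap_{j\ne i}Q_{ji}$ of $V_i^*$ have codimension at most $4r$. They therefore contain dual systems of at least $m-8r>0$ vectors and covectors. Combine these systems for the three summands into one system $v_\alpha,f_\alpha$, where $f_\alpha(v_\beta)$ is 1 if $\alpha=\beta$ and 0 otherwise.

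The group $J$ contains the maps $x\mapsto x+\lambda f_\beta(x)v_\alpha$ whenever $\alpha$ and $\beta$ belong to different summands. Taking commutators, we get these maps for all $\alpha\ne\beta$. They generate $\mathrm{SL}(M)$, where $M$ is the span of the vectors $v_\alpha$ and $M'=\bigcap_\alpha\ker f_\alpha$. Finally, $\dim M'\le24r\le m/8$. ∎

**Lemma 7.** *For $m\ge7$, the group $\mathrm{SL}_{3m}(q)$ has a $q^{m^2/400}$-pair.*

*Proof.* Write $V=U_1\oplus\langle e\rangle\oplus U_2$ with $\dim U_1,\dim U_2\ge m$. Let $f$ be the covector that vanishes on $U_1\oplus U_2$ and has $f(e)=1$. Define
$$H=\mathrm{SL}(U_1\oplus\langle e\rangle)\times\mathrm{SL}(U_2),\qquad K=\mathrm{SL}(U_1)\times\mathrm{SL}(\langle e\rangle\oplus U_2).$$

A *support* of a point $o$ is a set $\sigma$ of vectors and covectors such that every element of $\mathrm{SL}(V)$ fixing the members of $\sigma$ fixes $o$. By Lemma 6, every point has a support of size at most $m/4$. It consists of a basis of $M'$ and a basis of the annihilator of $M$.

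Let $W=U_1\oplus\langle e\rangle$. Consider the pairs $(e',f')$ in which $e'\in W$, the covector $f'$ vanishes on $U_2$, and $f'(e')=1$. Such a pair *avoids* $\sigma$ if $f'$ vanishes on the vectors of $\sigma$, and the covectors of $\sigma$ vanish on $e'$. Call a point clean if it has a support of size at most $m/4$ that is avoided by $(e,f)$. Condition (C1) is immediate. This definition is symmetric in $U_1$ and $U_2$, so that it is sufficient to check (C2) and (C3) starting from $H$.

*Claim 1: If $|\sigma|<\dim W$ then some pair avoids $\sigma$.*

The common kernel in $W$ of the covectors of $\sigma$ has larger dimension than the span of the projections to $W$ of its vectors. Choose $e'$ in this kernel and outside this span. Choose $f'$ vanishing on the span and on $U_2$, with $f'(e')=1$.

*Claim 2: If $|\sigma|\le m/2$, then the pointwise stabilizer of $\sigma$ in $\mathrm{SL}(W)$ is transitive on the pairs that avoid $\sigma$.*

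Take two such pairs $(e',f')$ and $(e'',f'')$. Assume first that $f'(e'')=f''(e')=0$. Consider the map that sends $e'$ to $e''$, sends $e''$ to $-e'$, and is the identity on $\ker f'\cap\ker f''$. It belongs to $\mathrm{SL}(W)$, fixes $\sigma$ pointwise, and maps the first pair to the second. In general, go through a third pair that avoids $\sigma\cup\{e',f',e'',f''\}$. It exists by Claim 1, because $m/2+4<m+1$.

For (C2), take a support $\sigma$ of $o$ of size at most $m/4$ and a pair that avoids it. By Claim 2 for the empty set, some $h\in H$ maps this pair to $(e,f)$. Then $ho$ is clean.

For (C3), let $o$ and $o'=ho$ be clean, with $h\in H$. Let $\sigma$ and $\sigma'$ be supports witnessing that they are clean. Take a pair that avoids $\sigma'\cup h\sigma$. By Claim 2, some $h'\in H$ maps it to $(e,f)$ and fixes $\sigma'$ pointwise. Then $h'ho=o'$, and $(e,f)$ avoids $h'h\sigma$. Replacing $h$ by $h'h$, we can assume that $(e,f)$ avoids $h\sigma$.

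Now both $(e,f)$ and $h^{-1}(e,f)$ avoid $\sigma$. By Claim 2, some $g\in H$ fixes $\sigma$ pointwise and maps the first of these pairs to the second. The element $hg$ maps $o$ to $o'$ and fixes $e$ and $f$. Hence it belongs to $\mathrm{SL}(U_1)\times\mathrm{SL}(U_2)\le K$.

For (C4), choose $o$ in the given orbit so that its decomposition from Lemma 6 has $M'\subseteq U_1$ and $M\supseteq\langle e\rangle\oplus U_2$. Then $o$ is clean and is fixed by the second factors of $K$ and $H$, so that $Ko\subseteq Ho$. The groups $H$ and $K$ generate $\mathrm{SL}(V)$, and the normal closure of $\mathrm{SL}(U_2)$ is $\mathrm{SL}(V)$. As in Lemma 4, the equality $Ko=Ho$ would make the orbit a single point. ∎

### 6.5 Proof of Theorem 3

Since $A$ is an answer set for $t\le A$, all atoms of $A$ occur in any faithful translation. Its size is therefore at least $n$.

(a) It is now sufficient to find a lower bound $\mu(G)^{\delta}$ for an absolute constant $\delta>0$. We can assume that $\mu(G)=c(T)$ for a nonabelian composition factor $T$. By Proposition 1(a), $T$ acts nontrivially on at most $n$ points, and $n\ge5$.

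Suppose that a simple section of $G$ is a nonabelian quotient of a group $\Gamma$ that has an $s$-pair. Then $s$ is a lower bound for some $t$. Indeed, this is clear if $s\le n$. Otherwise Proposition 1(a) and (C4) give $N$, $G_1$ and $o$ as required in Lemma 3.

*Case 1:* $T=\mathrm{Alt}_d$ with $d\ge10$. Lemma 4 with $r=\lfloor(d-3)/2\rfloor$ gives the bound
$$\tfrac12\tbinom dr\ge2^{r-1}\ge2^{d/5}=c(T)^{1/5}.$$

*Case 2:* $T$ is of Lie type as in Fact 3(b), with $\ell\ge42$. Then $\mathrm{PSL}_{3m}(q)$ is a section of $G$ for $m=\lfloor\ell/6\rfloor\ge7$. Lemma 7 gives the bound $q^{m^2/400}$, and $c(T)=q^{O(m^2)}$.

*Case 3:* neither of the above. By Fact 3(b), either $T$ has bounded order, or it has bounded rank and $q\le2n$. In both cases $c(T)\le n^C$ for an absolute constant $C$, and the bound $n$ is sufficient.

(b) Let $u=\min(t,n-t)$. If $u\le3$ or $n\le9$ then $\binom nt/(2n^2)\le n$, and there is nothing to prove. Otherwise apply Lemma 4 to $\Gamma=\mathrm{Alt}(A)$, with $|C_1|=t-1$, $|C_2|=n-t$ and $r=u-2$. Let $s=\frac12\binom n{u-2}$.

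If $s\le n$ then $s$ is a lower bound. If $s>n$ then every $o\in C_1$ is clean, with $|Ho|=t$ and $|Ko|=t-1$. Lemma 3, with $G_1=\Gamma$ and trivial $N$, shows that $s$ is a lower bound again. It remains to observe that $\binom n{u-2}\ge\binom nt/n^2$. ∎

## 7 Conclusion

The size of a faithful nonnested translation that keeps a group $G$ of symmetries is governed, in the worst case and up to a polynomial, by the composition factors of $G$. Alternating factors and classical factors of large rank are the only obstacles to polynomial size. A simple generalization of the weight atoms of Ferraris and Lifschitz is optimal in this sense for every group: count along a suitable tree and along all its images. The obstacles disappear if disjunction is allowed or the 1–1 correspondence is given up.

Our results concern size, and we have not estimated the time needed to find the tree. They also concern syntactic symmetry. One may ask what happens for an arbitrary group when permuting atoms is only required to produce a strongly equivalent program.
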